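# Asymptotic Normality and Variance Regimes in Density Support Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be the union of the balls of radius $r_n$ centered at $n$ independent observations from a density $f$ with compact support $S_f\subset\mathbb R^d$, $d\ge2$. Suppose that $\partial S_f$ is of class $\mathcal C^2$ and that $f$ is comparable on $S_f$ to the distance to $\partial S_f$ raised to a power $\alpha\ge0$. For radii below a constant depending on $f$, we show that the volume $\lambda(S_n\triangle S_f)$ is asymptotically normal if and only if $n^2r_n^d+nr_n^{1+\alpha}\to\infty$, and we give a Berry–Esseen bound. If moreover $f$ has a leading coefficient at the boundary, $r_n\to0$ and $nr_n^d\to\infty$ (faster than $\ln n$ when $\alpha=0$), we compute the asymptotic variance. For $\alpha>0$ it has a phase transition at $nr_n^{d+\alpha}\asymp1$. Finally, given $r_n\to0$ with $nr_n^d\to\infty$, asymptotic normality holds for every compactly supported $\mathcal C^\infty$ density, whatever its support, if and only if $r_n$ decays at least polynomially.

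*Index Terms* — Support estimation, Central limit theorem, Berry–Esseen bound, Coverage process, Stein's method.

*AMS Classification*: 62G05, 62G20, 60D05, 60F05.

## 1 Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, $d\ge2$, whose support $S_f=\overline{\{f>0\}}$ is compact. The estimator of $S_f$ proposed by Devroye and Wise (1980) is
$$S_n=\bigcup_{i=1}^n\mathcal B(X_i,r_n),$$
where $\mathcal B(x,r)$ is the closed ball with center $x$ and radius $r$. We study the fluctuations of its error
$$L_n=\lambda(S_n\triangle S_f),$$
$\lambda$ being Lebesgue measure.

The asymptotics of $\mathbb EL_n$ were obtained by Biau, Cadre, and Pelletier (2008). Biau, Cadre, Mason, and Pelletier (2009) then proved that
$$(n/r_n^d)^{1/4}(L_n-\mathbb EL_n)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_f^2),\tag{1.1}$$
provided that $\partial S_f$ is smooth, $f$ vanishes there exactly to the second order, $r_n\to0$, and
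$$nr_n^d/(\ln n)^{4/3}\to\infty,\qquad nr_n^{d+1}\to0.\tag{1.2}$$
To our knowledge, this is still the best central limit theorem for $L_n$ with $r_n\to0$ and $nr_n^d\to\infty$.

We improve it in three ways.

- For a $\mathcal C^2$ boundary and any order of vanishing $\alpha\ge0$, Theorem 2.1 replaces (1.2) by a necessary and sufficient condition on radii below a constant, and gives a rate of convergence. In particular, $r_n\to0$ and $nr_n^d\to\infty$ always suffice.
- Under a first-order expansion of $f$ at the boundary, Theorem 2.2 gives the exact variance in three regimes. For $\alpha=2$, the limit (1.1) holds as soon as $nr_n^d\to\infty$ and $nr_n^{d+2}\to0$, and it fails when $nr_n^{d+2}\to\infty$.
- Theorems 2.3 and 2.4 make no geometric assumption. For instance, under (1.2), $L_n$ is asymptotically normal for every compactly supported Lipschitz density.

Related results concern mostly other ranges of the radius. When $nr_n^d$ has a finite limit, Hall (1985) proved limit theorems for the vacancy $V_n=\lambda(S_f\setminus S_n)$; see also Baryshnikov and Yukich (2005). For $nr_n^d$ constant and uniform centers, Berry–Esseen bounds for the covered volume are due to Goldstein and Penrose (2010) and Lachièze-Rey and Peccati (2017). Schreiber (2002) obtained variance asymptotics and a central limit theorem for the volume of a union of random sets with a fixed law, a setting close to that of a fixed radius. The paraboloids in our third regime, and the corresponding exponents, come from the theory of convex hulls in a ball developed by Schreiber and Yukich (2008) and Calka, Schreiber, and Yukich (2013).

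Our proofs avoid Poissonization. They rely on the version of Stein's method due to Chatterjee (2008), as adapted to the Kolmogorov distance by Lachièze-Rey and Peccati (2017) and Shao and Zhang (2025). We derive from it a distribution-free inequality for unions of balls. Bounds in a similar spirit were given by del Barrio (2015) for avoidance functionals in the Wasserstein distance, and by Lachièze-Rey, Schulte, and Yukich (2019) and Bhattacharjee and Molchanov (2022) for stabilizing functionals.

Section 2 contains the assumptions and the results, and Section 3 the proofs. Geometric estimates are gathered in the Appendix.

## 2 Asymptotic normality of $\lambda(S_n\triangle S_f)$

### 2.1 Notation and assumptions

Let $\mu$ be the law of $X_1$, $\omega_d=\lambda(\mathcal B(0,1))$, and $\Phi$ the standard normal distribution function. Put
$$\sigma_n^2=\operatorname{Var}L_n,\qquad \mathcal K_n=\sup_{t\in\mathbb R}\big|\mathbb P(L_n-\mathbb EL_n\le t\sigma_n)-\Phi(t)\big|.$$
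We call $L_n$ *asymptotically normal* if $(L_n-b_n)/a_n\xrightarrow{\mathcal D}\mathcal N(0,1)$ for some real sequences $a_n>0$ and $b_n$. Let $\delta$ be the signed distance to $\partial S_f$, positive inside $S_f$. The letters $c,C$ denote positive constants that may change from line to line.

**Assumption Set 1**

(a) $S_f$ is compact and is the closure of its interior, and $\partial S_f$ is a hypersurface of class $\mathcal C^2$.

(b) For some $\alpha\ge0$, we have $c\,\delta^\alpha\le f\le C\delta^\alpha$ on the interior of $S_f$.

We write $e_p$ for the inward unit normal at $p\in\partial S_f$, and $\mathrm dp$ for the surface measure. The next assumption is used only for the exact variance.

**Assumption 2** The limit $a(p)=\lim_{u\downarrow0}u^{-\alpha}f(p+ue_p)$ exists for almost every $p\in\partial S_f$.

The hypotheses of Biau, Cadre, Mason, and Pelletier (2009) imply ours, with $\alpha=2$ and $a(p)=\frac12D^2_{e_p}f(p)$. Uniform densities correspond to $\alpha=0$.

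Set
$$\tau_n=nr_n^{d+\alpha},\qquad \gamma=\frac1{d+1+2\alpha},\qquad N_n=n^2r_n^d+nr_n^{1+\alpha}.$$
When $nr_n^d\ge1$, define
$$h_n=\begin{cases}r_n\tau_n^{-1/\alpha}&\text{if }\tau_n<1,\\ r_n\tau_n^{-2\gamma}&\text{if }\tau_n\ge1,\end{cases}\qquad M_n=nh_n^{1+\alpha}.$$
The first case does not occur if $\alpha=0$. When $nr_n^d<1$, put $M_n=N_n$.

### 2.2 Main results

**Theorem 2.1** *Under Assumption Set 1, there exist $r_0,n_0,c,C>0$, depending only on $f$, such that the following holds whenever $0<r_n\le r_0$ for all $n$.*

*(i) $L_n$ is asymptotically normal if and only if $n^2r_n^d+nr_n^{1+\alpha}\to\infty$. In that case $\mathcal K_n\to0$.*

*(ii) For all $n\ge n_0$, we have $\sigma_n>0$ and*
$$\mathcal K_n\le CM_n^{-1/2}+CR_n,$$
*where $R_n=r_n^{(d-2)/2}e^{-cnr_n^d}$ if $\alpha=0$ and $nr_n^d\ge1$, and $R_n=0$ otherwise.*

**Remark 2.1** For $nr_n^d\ge1$, $M_n$ is the order of the expected number of observations within distance $h_n$ of the boundary. Thus $M_n^{-1/2}$ is the classical Berry–Esseen rate for that many summands. We do not prove a matching lower bound. For $\alpha=2$ the rate is $(nr_n^{3d})^{1/4}$ when $nr_n^{d+2}\le1\le nr_n^d$. The term $R_n$ is negligible if $nr_n^d/\ln n\to\infty$.

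To describe the variance, write $\xi=(\xi',\xi_d)\in\mathbb R^{d-1}\times\mathbb R$ and $\mathbf e=(0,\dots,0,1)$. Let $\nu$ be the measure with density $\xi_d^\alpha\mathbf 1\{\xi_d>0\}$, and set
$$\kappa_b(A,A')=e^{-b\nu(A\cup A')}-e^{-b\nu(A)-b\nu(A')},\qquad P(w)=\{\xi:|\xi'-w'|^2\le2(w_d-\xi_d)\}.$$
Define, the first two for $\alpha>0$,
$$c_-=\Gamma\Big(1+\frac1\alpha\Big)\int_{\mathbb R^d}\Big[\lambda\big(\mathcal B(0,1)\cup\mathcal B(w,1)\big)^{-1/\alpha}-(2\omega_d)^{-1/\alpha}\Big]\mathrm dw,$$
$$\Sigma(b)=\int_{\mathbb R}\int_{\mathbb R^d}\operatorname{sgn}(t)\operatorname{sgn}(w_d)\,\kappa_b\big(\mathcal B(t\mathbf e,1),\mathcal B(w,1)\big)\,\mathrm dw\,\mathrm dt,$$
$$c_+=\int_0^\infty\int_{\mathbb R^d}\kappa_1\big(P(t\mathbf e),P(w)\big)\,\mathrm dw\,\mathrm dt.$$

**Theorem 2.2** *Let Assumption Set 1 and Assumption 2 hold, with $r_n\to0$ and $nr_n^d\to\infty$. If $\alpha=0$, assume also that $nr_n^d/\ln n\to\infty$.*

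*(i) If $\tau_n\to0$, then $\displaystyle\sigma_n^2\sim r_n^{d+1}\tau_n^{-1/\alpha}\,c_-\int_{\partial S_f}a(p)^{-1/\alpha}\,\mathrm dp$.*

*(ii) If $\tau_n\to\tau_*\in(0,\infty)$, then $\displaystyle\sigma_n^2\sim r_n^{d+1}\int_{\partial S_f}\Sigma(\tau_*a(p))\,\mathrm dp$.*

*(iii) If $\tau_n\to\infty$, then $\displaystyle\sigma_n^2\sim r_n^{d+1}\tau_n^{-(d+3)\gamma}\,c_+\int_{\partial S_f}a(p)^{-(d+3)\gamma}\,\mathrm dp$.*

*In each case the limiting constant is positive and finite, and $(L_n-\mathbb EL_n)/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1)$.*

**Remark 2.2** For $\alpha=2$, the constant in (i) is the $\sigma_f^2$ of (1.1). In regime (iii), the left-hand side of (1.1) tends to $0$, because $(d+3)/(d+5)>1/2$. The fluctuations come from a layer inside $S_f$ in regime (i), from both sides of $\partial S_f$ in regime (ii), and from the outer rim of $S_n$ in regime (iii).

We now drop Assumption Set 1. For $\beta>0$ and $k=\lceil\beta\rceil-1$, we say that $f$ is $\beta$-Hölder if it is of class $\mathcal C^k$ on $\mathbb R^d$ and its derivatives of order $k$ are Hölder with exponent $\beta-k$.

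**Theorem 2.3** *Let $f$ be a compactly supported $\beta$-Hölder density. If $nr_n^d\to\infty$ and $nr_n^{d+\beta}\to0$, then, for large $n$,*
$$\mathcal K_n\le C\,r_n^{(d-2)/2}\,(nr_n^{d+\beta})^{1/\beta}\longrightarrow0.$$
*The same holds with $V_n$ in place of $L_n$.*

Without information on $f$ beyond smoothness, an upper restriction on the radius is unavoidable.

**Theorem 2.4** *Suppose that $r_n\to0$ and $nr_n^d\to\infty$. Then $L_n$ is asymptotically normal for every compactly supported $\mathcal C^\infty$ density if and only if $r_n=\mathrm O(n^{-\varepsilon})$ for some $\varepsilon>0$. When this condition fails, there is a counterexample whose support is the unit ball.*

## 3 Proofs

We write $S=S_f$ and $B_x=\mathcal B(x,r_n)$, and usually omit the index $n$. Set
$$\varphi(x)=\mu(B_x),\qquad m(x)=n\varphi(x),\qquad u(z)=\int_{B_z}e^{-m(x)/16}\,\mathrm dx.$$
By Fubini's theorem,
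$$I:=n\int u\,\mathrm d\mu=\int m(x)e^{-m(x)/16}\,\mathrm dx.$$
For a Borel function $g$ with $|g|\le1$, let
$$G=G(X_1,\dots,X_n)=\int_{S_n}g(x)\,\mathrm dx,\qquad\sigma^2=\operatorname{Var}G.$$
Then $L_n=\lambda(S)-G$ for $g=\mathbf 1_S-\mathbf 1_{S^c}$, and $V_n=\lambda(S)-G$ for $g=\mathbf 1_S$. From Subsection 3.3 on, the first choice is understood unless stated otherwise.

Subsection 3.1 bounds the Kolmogorov distance in terms of $u$ and $\sigma$, and Subsection 3.2 bounds $\sigma$ from below. The four theorems are then proved in turn.

### 3.1 A distribution-free Berry–Esseen inequality

Let $X'=(X_1',\dots,X_n')$ be an independent copy of $X=(X_1,\dots,X_n)$. For $A\subset[n]=\{1,\dots,n\}$, let $X^A$ be $X$ with $X_i$ replaced by $X_i'$ for $i\in A$. Put
$$D_j=G(X)-G(X^{\{j\}}),\qquad \bar D_j=G(X^{[j-1]})-G(X^{[j]}).$$

**Proposition 3.1** *Let $\mu$ be any probability measure, $r>0$ and $n\ge6$, and suppose that $\sigma>0$. Put $\bar m=\min(1,\sup m)$. The Kolmogorov distance $\mathcal K$ between $(G-\mathbb EG)/\sigma$ and $\mathcal N(0,1)$ satisfies, with an absolute constant $C$,*
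$$\mathcal K\le\frac C{\sigma^2}\Big(n\mathbb ED_1^4+\bar m\,n\int u^4\,\mathrm d\mu\Big)^{1/2}.\tag{3.1}$$
*In particular,*
$$\mathcal K\le\frac C{\sigma^2}\Big(I\,\sup_{z\in\operatorname{supp}\mu}u(z)^3\Big)^{1/2}.\tag{3.2}$$

**Proof.** *Step 1.* Let $T=\frac12\sum_jD_j\bar D_j$ and $T^*=\frac12\sum_jD_j|\bar D_j|$. We first show that
$$\mathcal K\le\sigma^{-2}\big(\sqrt{\operatorname{Var}T}+4\sqrt{\operatorname{Var}T^*}\big).\tag{3.3}$$
This is a variant of the inequality of Shao and Zhang (2025), and we include the short argument.

In this step, rescale $G$ so that $\sigma=1$. Put $W=G-\mathbb EG$ and $W_j=W-D_j$. Exchanging $X_j$ and $X_j'$ swaps $W$ and $W_j$ and changes the signs of $D_j$ and $\bar D_j$. Since $\sum_j\bar D_j=G(X)-G(X')$, it follows that, for Lipschitz $\psi$,
$$\mathbb E[W\psi(W)]=\tfrac12\sum_j\mathbb E\big[\bar D_j(\psi(W)-\psi(W_j))\big].$$
Taking $\psi(w)=w$ gives $\mathbb ET=1$, and the same exchange gives $\mathbb ET^*=0$.

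Let $\psi$ be the bounded solution of $\psi'(w)-w\psi(w)=\mathbf 1\{w\le t\}-\Phi(t)$. Then $|\psi'|\le1$, and $w\psi(w)$ is nondecreasing and bounded by $1$ in absolute value (Chen, Goldstein, and Shao, 2011, Lemma 2.3). So $\psi'$ is the difference of two nondecreasing functions whose sum $\chi$ satisfies $|\chi|\le2$. Consequently,
$$|\psi(W)-\psi(W_j)-D_j\psi'(W)|\le D_j\big(\chi(W)-\chi(W_j)\big).$$
Using the exchange once more,
$$\big|\mathbb E[W\psi(W)]-\mathbb E[T\psi'(W)]\big|\le2\,\mathbb E[T^*\chi(W)]\le4\,\mathbb E|T^*|.$$
Hence $|\mathbb P(W\le t)-\Phi(t)|\le\mathbb E|1-T|+4\mathbb E|T^*|$, which yields (3.3).

*Step 2.* We apply the Efron–Stein inequality to the independent pairs $\xi_i=(X_i,X_i')$. A superscript $(i)$ means that $\xi_i$ is replaced by an independent copy $\tilde\xi_i$. For $j\ne i$, the $j$-th summand of $2T$ or $2T^*$ then changes by at most
$$E_{ij}=|D_j-D_j^{(i)}|\,|\bar D_j|+|D_j^{(i)}|\,|\bar D_j-\bar D_j^{(i)}|.$$
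Therefore
$$\operatorname{Var}T+\operatorname{Var}T^*\le Cn\mathbb ED_1^4+C\sum_i\mathbb E\Big(\sum_{j\ne i}E_{ij}\Big)^2.\tag{3.4}$$

Put $q(z,y)=\int_{B_z\cap B_y}e^{-m/8}$. This kernel is symmetric and satisfies
$$q(z,y)\le u(z),\qquad n\int q(z,y)\,\mu(\mathrm dy)=\int_{B_z}me^{-m/8}\le C\bar m\,u(z).\tag{3.5}$$
Fix $j,k\ne i$, possibly equal, and condition on $\xi_i,\tilde\xi_i,\xi_j,\xi_k$. We have
$$D_j=\int g\,\big(\mathbf 1_{B_{X_j}}-\mathbf 1_{B_{X_j'}}\big)\prod_{l\ne j}\big(1-\mathbf 1_{B_{X_l}}\big).$$
At any point $x$, the product over $l\notin\{i,j,k\}$ has conditional $L^4$ norm at most $(1-\varphi(x))^{(n-3)/4}\le e^{-m(x)/8}$. By Minkowski's integral inequality, the conditional $L^4$ norms satisfy
$$\|D_j\|_4\le\sum_{Z\in\xi_j}u(Z),\qquad\|D_j-D_j^{(i)}\|_4\le\sum_{Z\in\xi_j}\ \sum_{Y\in\xi_i\cup\tilde\xi_i}q(Z,Y).$$
The first bound also holds for $\bar D_j$ and $D_j^{(i)}$, and the second for $\bar D_j-\bar D_j^{(i)}$. Let $Q_{ij}$ be the product of the two right-hand sides. Hölder's inequality gives $\mathbb E[E_{ij}E_{ik}]\le4\mathbb E[Q_{ij}Q_{ik}]$, so that
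$$\mathbb E\Big(\sum_{j\ne i}E_{ij}\Big)^2\le4n\mathbb EQ_{12}^2+4n^2\,\mathbb E\big(\mathbb E[Q_{12}\mid\xi_1,\tilde\xi_1]\big)^2.$$

Now $Q_{12}$ is a sum of sixteen terms $u(Z')q(Z,Y)$, where $Y,Z,Z'$ have law $\mu$ and $Y$ is independent of $(Z,Z')$. By (3.5),
$$n\mathbb E[u(Z')^2q(Z,Y)^2]\le C\bar m\,\mathbb E[u(Z')^2u(Z)^2]\le C\bar m\int u^4\,\mathrm d\mu.$$
By the Cauchy–Schwarz inequality and (3.5),
$$\begin{aligned}n^2\,\mathbb E\big(\mathbb E[u(Z')q(Z,Y)\mid Y]\big)^2&\le Cn\,\mathbb E[u(Y)u(Z')^2q(Z,Y)]\\&\le Cn\,\mathbb E\big[(u(Y)^3+u(Z')^3)q(Z,Y)\big]\le C\bar m\int u^4\,\mathrm d\mu.\end{aligned}$$
In the last step we integrated out $Z$ in the first term and $Y$ in the second. Together with (3.3) and (3.4), this proves (3.1). The Minkowski bound also gives $\mathbb ED_1^4\le16\int u^4\,\mathrm d\mu$, and (3.2) follows. $\square$

### 3.2 Lower bounds on the variance

We use the Hoeffding decomposition, as Lachièze-Rey and Peccati (2017) do for the same purpose. Expand
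$$\mathbf 1\{x\notin S_n\}=\prod_{i=1}^n\Big[(1-\varphi(x))-\big(\mathbf 1_{B_{X_i}}(x)-\varphi(x)\big)\Big]$$
and integrate against $g$. Terms attached to distinct sets of indices are orthogonal. Keeping those with one or two indices, we get
$$\sigma^2\ge n\operatorname{Var}H_1(X_1)+\binom n2\mathbb EH_2(X_1,X_2)^2,\tag{3.6}$$
where
$$H_1(z)=\int_{B_z}g\,(1-\varphi)^{n-1},\qquad H_2(z,z')=\int g\,(1-\varphi)^{n-2}(\mathbf 1_{B_z}-\varphi)(\mathbf 1_{B_{z'}}-\varphi).$$
In particular, if $|H_1(z)-H_1(z')|\ge b>0$ for all $z\in A$ and $z'\in A'$, then
$$\sigma^2\ge nb^2\mu(A)\mu(A').\tag{3.7}$$

### 3.3 Proof of Theorem 2.1

Let $\rho$ be the tubular radius fixed in the Appendix, and put $A'=\{\delta\ge\rho\}$, so that $\mu(A')>0$. When $nr^d\ge1$, set
$$s(x)=\delta(x)+r,\qquad v=r^{(d-1)/2}\min(h,r)^{(d+1)/2}.$$
The definition of $h$ gives
$$nvh^\alpha=1,\qquad M=h/v\ge r^{1-d}.\tag{3.8}$$
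The following lemma is proved in the Appendix. Its constants depend only on $f$.

**Lemma 3.1** *Let Assumption Set 1 hold, with $r$ small enough and $nr^d\ge1$.*

*(a) We have $m=0$ on $\{s\le0\}$, $m\le C$ on $\{s\le3h\}$, and $m\ge c(s/h)^\alpha$ on $\{s\ge h\}$. If $\tau\ge1$, then $m\ge cs/h$ on $\{h\le s\le r\}$ and $m\ge c\tau$ on $\{s\ge r\}$.*

*(b) We have $\sup_Su\le Cv$ and $I\le C(h+\eta)$, where $\eta=e^{-c\tau}$ if $\alpha=0$ and $\eta=0$ otherwise.*

*(c) If $3h\le r$ and $0\le\delta(z)\le h$, then $\lambda\{x\in B_z:s(x)\le3h\}\ge cv$.*

If assertion (ii) were false, the ratio of $\mathcal K$ to $M^{-1/2}+R$ would tend to infinity, or $\sigma$ would vanish, along some sequence with $n\to\infty$ and $r\to0$. Passing to a subsequence, it is thus enough to treat the three cases below, with constants that may depend on the sequence. The exponent in $R$ will come from Lemma 3.1 alone.

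**Case A: $nr^d$ is bounded.** Here $|D_1|\le2\omega_dr^d$. Moreover, $D_1=0$ if $X_1$ and $X_1'$ lie in $\{\delta\ge r\}$ and are at distance more than $2r$ from $X_2,\dots,X_n$. Hence
$$n\mathbb ED_1^4\le Cnr^{4d}(r^{1+\alpha}+nr^d)=Cr^{4d}N.$$
Since $\bar m\le Cnr^d$ and $u\le\omega_dr^d$, inequality (3.1) gives $\mathcal K\le Cr^{2d}N^{1/2}/\sigma^2$.

We claim that $\sigma^2\ge cr^{2d}N$. As $\varphi\le Cr^d$ and $\int\varphi=\omega_dr^d$,
$$H_2(z,z')=\int_{B_z\cap B_{z'}}g\,(1-\varphi)^{n-2}+\mathrm O(r^{2d}).$$
This is at least $cr^d$ when $z\in A'$ and $|z-z'|\le r$, a set of $\mu\otimes\mu$-measure at least $cr^d$. By (3.6), $\sigma^2\ge cn^2r^{3d}$, which proves the claim when $nr^d\ge r^{1+\alpha}$.

Otherwise $nr^d\to0$, so $H_1(z)=\int_{B_z}g+\mathrm o(r^d)$ uniformly in $z$. The last integral equals $\omega_dr^d$ on $A'$. On $A=\{0\le\delta\le r/2\}$ it is at most $(1-2\cdot4^{-d})\omega_dr^d$, because $B_z$ contains an open ball of radius $r/4$ outside $S$. Then (3.7) gives $\sigma^2\ge cnr^{2d}r^{1+\alpha}$, and the claim follows. We conclude that
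$$\mathcal K\le CN^{-1/2}.\tag{3.9}$$
This implies (ii), since $M\le n\le N$ when $nr^d\ge1$.

**Case B: $nr^d\to\infty$ and $\tau$ is bounded.** Then $\alpha>0$, $v\asymp r^d$, and $k:=\max(h,r)\asymp h\to0$. Let $A=\{k\le\delta\le2k\}$. For $z\in A$, we have $B_z\subset S$ and $m\le Cnr^dk^\alpha\le C$ on $B_z$. Thus $H_1\ge cv$ on $A$.

**Case C: $\tau\to\infty$.** Then $h/r\to0$. Let $A=\{0\le\delta\le h\}$ and $z\in A$. On the set in Lemma 3.1(c), we have $g=-1$ and $m\le C$. Wherever $g=1$, we have $s\ge r$ and hence $m\ge c\tau$. Since $v=r^d\tau^{-(d+1)\gamma}$,
$$H_1(z)\le-cv+Cr^de^{-c\tau}\le-c'v.$$

In both Cases B and C, $\mu(A)\ge ch^{1+\alpha}$, and $|H_1|\le Cr^de^{-cnr^d}=\mathrm o(v)$ on $A'$. By (3.7) and (3.8),
$$\sigma^2\ge cnv^2h^{1+\alpha}=cvh.\tag{3.10}$$
Inequality (3.2) and Lemma 3.1(b) now give
$$\mathcal K\le C\frac{\sqrt{v^3(h+\eta)}}{vh}\le CM^{-1/2}+C\frac{\sqrt{v\eta}}h.$$
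If $\alpha=0$, then $\sqrt v/h\le r^{(d-2)/2}\tau^{2\gamma}$, and the power of $\tau$ is absorbed by the exponential. This proves (ii).

We turn to (i), arguing again along subsequences. Suppose that $N\to\infty$.

- If $nr^d$ is bounded, then $\mathcal K\to0$ by (3.9).
- If $nr^d\to\infty$ and $r\to0$, then $R\to0$ and $M\ge r^{1-d}\to\infty$.
- If $r$ is bounded away from $0$, then $R\to0$ and $M=r^{1-d}\tau^{(d-1)\gamma}\to\infty$.

Thus $\mathcal K\to0$ in all cases.

Conversely, let $N$ be bounded along a subsequence. Draw the points one at a time. Given the previous ones, each lies in $\{\delta\ge r\}$ and at distance more than $2r$ from all of them with probability at least $1-CN/n$. So, with probability at least $(1-CN/n)^n\ge c$, the balls are disjoint and contained in $S$, and then $L_n=\lambda(S)-n\omega_dr^d$. An atom of mass at least $c$ rules out convergence to a continuous law under any affine normalization. $\square$

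### 3.4 Exact asymptotic behavior of $\operatorname{Var}L_n$

We prove Theorem 2.2. Its hypotheses imply $h\to0$ and $\eta=\mathrm o(h)$; for $\alpha=0$, note that $h\ge n^{-2}$. Hence $I\le Ch$. In case (ii) we replace $h$ and $v$ by $r$ and $r^d$, which are of the same orders.

*Step 1: reduction to a local integral.* For large $n$ we have $\varphi\le1/2$. Put
$$\Psi(x,y)=\big(1-\mu(B_x\cup B_y)\big)^n-\big(1-\varphi(x)-\varphi(y)\big)^n.$$
The covariance of $\mathbf 1\{x\notin S_n\}$ and $\mathbf 1\{y\notin S_n\}$ differs from $\Psi(x,y)$ by
$$(1-\varphi(x))^n(1-\varphi(y))^n-(1-\varphi(x)-\varphi(y))^n\le n^{-1}m(x)m(y)e^{-(m(x)+m(y))/2}.$$
The double integral of the right-hand side is at most $I^2/n\le Cvh\,h^{1+\alpha}$. Therefore
$$\sigma^2=v\int J_n(x)\,\mathrm dx+\mathrm o(vh),\qquad J_n(x)=\frac{g(x)}v\int g(y)\Psi(x,y)\,\mathrm dy.$$

By the mean value theorem, $0\le\Psi(x,y)\le n\mu(B_x\cap B_y)e^{-(m(x)+m(y))/4}$. So, for every Borel set $D$,
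$$\int_D\Psi(x,y)\,\mathrm dy\le m(x)e^{-m(x)/4}\sup_{z\in S}\int_{B_z\cap D}e^{-m/4}.\tag{3.11}$$
In particular $|J_n|\le Cme^{-m/4}$, and $\sigma^2\le Cvh$.

By Lemma 3.1(a), we may discard from $\int J_n$, with an error $\mathrm o(h)$, the set $\{\delta\ge\rho\}$ if $\alpha>0$, and the set $\{s\ge r\}$ if $\alpha=0$. In what remains, use the tubular coordinates
$$x=p+(th-r)e_p,\qquad p\in\partial S,\ t>0.$$
There $|J_n(x)|$ is at most $Ce^{-ct^\alpha}$ if $\alpha>0$, and at most $Ce^{-ct}$ if $\alpha=0$. By dominated convergence,
$$\frac{\sigma^2}{vh}\longrightarrow\int_{\partial S}\int_0^\infty J(p,t)\,\mathrm dt\,\mathrm dp,\tag{3.12}$$
provided that $J_n(x)\to J(p,t)$ for almost every $(p,t)$. The limit is positive by (3.10).

*Step 2: the local limit of the density.* Fix $t>0$ and a point $p$ for which (4.5) holds, and write $a=a(p)$. Choose orthonormal coordinates whose last vector is $e_p$, and put $\ell=\sqrt{rh}$. In cases (i), (ii) and (iii) respectively, define
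$$\Lambda_n\xi=x+r\xi,\qquad\Lambda_n\xi=p+r\xi,\qquad\Lambda_n\xi=p+(\ell\xi',h\xi_d).$$
Each map has Jacobian $v$. Locally uniformly in $\xi$, the ratio $\delta(\Lambda_n\xi)/h$ tends to $t$ in case (i), and, by (4.1), to $\xi_d$ in cases (ii) and (iii).

The projection onto $\partial S$ is Lipschitz near $\partial S$. So the image under $\Lambda_n$ of a bounded set, intersected with the interior of $S$, lies in a set $Q_n$ as in (4.5), of volume $\mathrm O(v)$. It follows that $nvf(\Lambda_n\xi)$ converges in $L^1_{\rm loc}$ to
$$at^\alpha,\qquad\tau_*a\,\xi_d^\alpha\mathbf 1\{\xi_d>0\},\qquad a\,\xi_d^\alpha\mathbf 1\{\xi_d>0\},\tag{3.13}$$
respectively.

*Step 3: case (i).* Put $y=x+rw$; only $|w|\le2$ contributes. For large $n$, $g(x)=g(y)=1$. By (3.13) and bounded convergence,
$$J(p,t)=\int\Big[e^{-at^\alpha\lambda(\mathcal B(0,1)\cup\mathcal B(w,1))}-e^{-2\omega_dat^\alpha}\Big]\mathrm dw.$$
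Since $\int_0^\infty e^{-bt^\alpha}\mathrm dt=\Gamma(1+1/\alpha)b^{-1/\alpha}$, we obtain $\int_0^\infty J\,\mathrm dt=c_-a^{-1/\alpha}$. Also $vh=r^{d+1}\tau^{-1/\alpha}$, so (3.12) gives (i).

*Step 4: case (ii).* Put $y=p+rw$; only $|w-(t-1)\mathbf e|\le2$ contributes. We have $g(y)\to\operatorname{sgn}(w_d)$ for $w_d\neq0$. Hence, for $t\ne1$,
$$J(p,t)=\operatorname{sgn}(t-1)\int\operatorname{sgn}(w_d)\,\kappa_{\tau_*a}\big(\mathcal B((t-1)\mathbf e,1),\mathcal B(w,1)\big)\,\mathrm dw.$$
This expression vanishes for $t\le0$, so $\int_0^\infty J\,\mathrm dt=\Sigma(\tau_*a)$.

*Step 5: case (iii).* Put $y=p+(\ell w',hw_d-r)$, so that $x$ corresponds to $w=t\mathbf e$. Only $|y-x|\le2r$ contributes, so (4.1) applies to all the points below. We have
$$\Lambda_n^{-1}B_y=\Big\{\xi:|\xi'-w'|^2\le(w_d-\xi_d)\Big(2-\frac hr(w_d-\xi_d)\Big)\Big\}\subset P(w),$$
and the indicator of this set converges almost everywhere to that of $P(w)$. By (4.1), points of $\Lambda_n^{-1}(S\cap B_y)$ satisfy $\xi_d\ge-C_0r|\xi'|^2$. Hence $\Lambda_n^{-1}(S\cap B_y)$ stays in a bounded set when $w$ does, and (3.13) gives
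$$\Psi(x,y)\to\kappa_a\big(P(t\mathbf e),P(w)\big).$$

To integrate this limit, fix $b>1$. By (3.11) and Lemma 3.1, the points $y$ with $s(y)>bh$ contribute at most $Ce^{-c\min(b,\tau)}$ to $J_n(x)$. Suppose instead that $s(y)\le bh$ and $\Psi(x,y)\ne0$. Then there is a point $\xi\in\Lambda_n^{-1}(S\cap B_x\cap B_y)$. It lies in a fixed bounded set, and
$$\xi_d+\tfrac12|\xi'-w'|^2\le w_d\le b+C_0r|w'|^2.$$
So $w$ lies in a fixed bounded set as well. For such $w$, we have $s(y)/h\to w_d$, and $g(x)=g(y)=-1$ for large $n$. Letting $n\to\infty$ and then $b\to\infty$, we find
$$J(p,t)=\int\kappa_a\big(P(t\mathbf e),P(w)\big)\,\mathrm dw.$$
The map $\xi\mapsto(a^\gamma\xi',a^{2\gamma}\xi_d)$ preserves the family of paraboloids and multiplies $\nu$ by $a$. A change of variables then gives $\int_0^\infty J\,\mathrm dt=c_+a^{-(d+3)\gamma}$. Since $vh=r^{d+1}\tau^{-(d+3)\gamma}$, this proves (iii).

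In all three cases, the normal limit follows from Theorem 2.1. $\square$

### 3.5 Proof of Theorem 2.3

We use only that $|g|\le1$ and $g=1$ on $S$, so the argument covers both $L_n$ and $V_n$. In this subsection, put $\varepsilon=1/(nr^d)$ and $h=\varepsilon^{1/\beta}$. Then $h\to0$ and $r/h=(nr^{d+\beta})^{1/\beta}\to0$.

Fix a ball on which $f\ge c$, and let $A'$ be the concentric ball of half the radius. Choose at least $ch^{1-d}$ parallel lines that meet $A'$ and are at mutual distances at least $5h$. The continuous function $x\mapsto\max_{\mathcal B(x,h)}f$ exceeds $\varepsilon$ on $A'$ and vanishes far away. Each line therefore contains a point $x$ with $\max_{\mathcal B(x,h)}f=\varepsilon$. We claim that
$$|f(y)-f(y')|\le C\varepsilon\big(|y-y'|/h\big)^{\min(\beta,1)},\qquad y,y'\in\mathcal B(x,2h).$$
For $\beta\le1$, this is the Hölder condition. For $\beta>1$, let $\Pi$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil\beta\rceil-1$. On $\mathcal B(x,2h)$ we have $|f-\Pi|\le C\varepsilon$ and $|\nabla f-\nabla\Pi|\le C\varepsilon/h$. Thus $|\Pi|\le C\varepsilon$ on $\mathcal B(x,h)$. By equivalence of norms on polynomials of bounded degree, $|\nabla\Pi|\le C\varepsilon/h$ on $\mathcal B(x,2h)$, and the claim follows.

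Consequently, for a fixed $c_1\in(0,1/2)$, each $\mathcal B(x,2h)$ contains a ball of radius $2c_1h$ on which $\varepsilon/2\le f\le2\varepsilon$. These balls are disjoint. Let $A$ be the union of the concentric balls of radius $c_1h$, so that $\mu(A)\ge c\varepsilon h$.

For large $n$ and $z\in A$, we have $B_z\subset S$ and $m\le2\omega_d$ on $B_z$. Hence $H_1\ge cr^d$ on $A$, while $H_1=\mathrm o(r^d)$ on $A'$. By (3.7),
$$\sigma^2\ge cnr^{2d}\varepsilon h=cr^dh.$$
Finally, $u\le\omega_dr^d$, and $I\le C$ because $m$ vanishes outside a bounded set. So (3.2) gives $\mathcal K\le Cr^{d/2}/h$, which is the stated bound. $\square$

### 3.6 Proof of Theorem 2.4

If $r_n=\mathrm O(n^{-\varepsilon})$, apply Theorem 2.3 with $\beta>1/\varepsilon$.

Otherwise, there is a subsequence $(n_k)$ whose radii, denoted $\varrho_k$, satisfy $\varrho_k=n_k^{-\mathrm o(1)}$. We may assume that $\varrho_1\le1/10$, $\varrho_{k+1}\le\varrho_k/10$ and $n_{k+1}\ge4n_k^2$. Put
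$$\zeta_k=\varrho_k^{d+1},\qquad A_k=\{3\varrho_k\le|x|\le1\}.$$
Choose smooth functions $0\le\phi_k\le1$ that vanish outside $A_k$ and equal $1$ on $A_k^\circ=\{3\varrho_k+\zeta_k\le|x|\le1-\zeta_k\}$, with derivatives of order $j$ bounded by $C_j\zeta_k^{-j}$. Let $\phi$ be a smooth density supported in $\{1/2\le|x|\le1\}$. Define
$$f(x)=c_0\sum_{k\ge1}\Big(n_k^{-1/2}\phi_k(x)+n_k^{-1}\varrho_k^{-d}\phi(x/\varrho_k)\Big),$$
where $c_0$ is the normalizing constant. Since $\varrho_k=n_k^{-\mathrm o(1)}$, the series and all its derivatives converge uniformly. So $f$ is a $\mathcal C^\infty$ density, and its support is $\mathcal B(0,1)$.

On $\mathcal B(0,3\varrho_k)$, the function $\phi_k$ and all terms of index less than $k$ vanish. Hence
$$c_0/n_k\le\mu(\mathcal B(0,\varrho_k))\le\mu(\mathcal B(0,3\varrho_k))\le C/n_k.\tag{3.14}$$

Consider the cubes of a grid of mesh $\zeta_k$ that are contained in $A_k^\circ$. For the sample of size $n_k$, the probability that one of them is empty is at most $C\zeta_k^{-d}\exp(-c_0n_k^{1/2}\zeta_k^d)$, which tends to $0$. If none is empty, every point of $A_k$ is within $C\zeta_k$ of an observation, and so
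$$\{2\varrho_k+C\zeta_k\le|x|\le1+\varrho_k-C\zeta_k\}\subset S_{n_k}\subset\mathcal B(0,1+\varrho_k).$$
As $\zeta_k=\mathrm o(\varrho_k^d)$, it follows that
$$\varrho_k^{-d}\Big(L_{n_k}-\omega_d\big[(1+\varrho_k)^d-1\big]\Big)=Y_k+\mathrm o_{\mathbb P}(1),$$
where $Y_k=\varrho_k^{-d}\lambda\big(\mathcal B(0,2\varrho_k)\setminus S_{n_k}\big)\in[0,2^d\omega_d]$.

If $\mathcal B(0,3\varrho_k)$ contains no observation, then $Y_k=2^d\omega_d$. If $\mathcal B(0,\varrho_k)$ contains one, then $Y_k\le(2^d-1)\omega_d$. By (3.14), both events have probabilities bounded away from $0$. Along a further subsequence, $Y_k$ therefore converges to a bounded, nondegenerate law. By the convergence of types theorem, $L_n$ is not asymptotically normal. $\square$

## 4 Appendix: Balls near the boundary

Under Assumption 1-(a), there is $\rho>0$ with the following properties (Gilbarg and Trudinger, 2001, Section 14.6).

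- The map $(p,t)\mapsto p+te_p$ is a $\mathcal C^1$ diffeomorphism from $\partial S\times(-4\rho,4\rho)$ onto $\{|\delta|<4\rho\}$. Its Jacobian is $1+\mathrm O(|t|)$ and lies in $[1/2,2]$.
- On this set, $\delta$ has bounded continuous second derivatives, $\delta(p+te_p)=t$, and $\nabla\delta(p+te_p)=e_p$.

Taylor's formula at $p+te_p$ gives
$$|\delta(p+y+te_p)-t|\le C_0|y|^2\qquad\text{for }y\perp e_p,\ |y|\le\rho,\ |t|\le2\rho.\tag{4.1}$$
We assume that $10r\le\rho$ and $4C_0r\le1$.

**The mass of a ball.** Let $s=s(x)$. Since $\delta\le s$ on $B_x$, we have $\varphi(x)=0$ if $s\le0$. For $s>0$ we claim that
$$\varphi(x)\asymp s^\alpha r^{(d-1)/2}\min(s,r)^{(d+1)/2}.\tag{4.2}$$
If $s\ge3r$, this holds because $s/3\le\delta\le s$ on $B_x$. Otherwise, write $x=p+(s-r)e_p$. A point $p+y+te_p$, with $y\perp e_p$, belongs to $B_x$ if and only if
$$|y|^2\le(s-t)(2r-s+t).$$
If it also belongs to $S$, then $t\ge-C_0|y|^2$ by (4.1). This forces $|y|^2\le4rs$ and $|t|\le s$, which gives the upper bound. For the lower bound, put $s'=\min(s,r)$. The cylinder $\{s'/4\le s-t\le s'/2,\ |y|^2\le rs'/4\}$ lies in $B_x$, and $\delta\ge s/4$ on it.

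**The outer cap of a ball.** Let $z\in S$, $0<b\le r$, and $F=\{x\in B_z:s(x)\le b\}$. Then
$$\lambda(F)\le Cr^{(d-1)/2}b^{(d+1)/2},\tag{4.3}$$
$$\lambda(F)\ge cr^{(d-1)/2}b^{(d+1)/2}\qquad\text{if }\delta(z)\le b/3.\tag{4.4}$$
Indeed, $F$ is empty unless $z=p+t_0e_p$ with $0\le t_0\le b$. A point $x=p+y+(t-r)e_p$ belongs to $B_z$ if and only if $|y|^2\le(t-t_0)(2r-t+t_0)$, and then $|s(x)-t|\le C_0|y|^2$. On $F$ this forces $|y|^2\le4rb$ and $0\le t\le2b$, proving (4.3). If $t_0\le b/3$, then $F$ contains the cylinder $\{b/6\le t-t_0\le b/3,\ |y|^2\le rb/6\}$, proving (4.4).

**Proof of Lemma 3.1.** By (4.2) and (3.8), for $s>0$,
$$m\asymp\Big(\frac sh\Big)^\alpha\Big(\frac{\min(s,r)}{\min(h,r)}\Big)^{(d+1)/2}.$$
Since $(r/h)^{\alpha+(d+1)/2}=\tau$ when $\tau\ge1$, this gives (a). Part (c) is (4.4) with $b=3h$.

For (b), the bound on $u$ is trivial if $\tau<1$. If $\tau\ge1$, split $B_z$ into $\{s>r\}$ and the slices $\{kh\le s<(k+1)h,\ s\le r\}$, $k\ge0$. By (a) and (4.3),
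$$u(z)\le Cr^de^{-c\tau}+Cv\sum_{k\ge0}(k+1)^{(d+1)/2}e^{-ck}\le Cv.$$
Finally, $me^{-m/16}$ vanishes on $\{s\le0\}$. Elsewhere it is at most $Ce^{-c(s/h)^\alpha}$ if $\alpha>0$, and at most $C(e^{-cs/h}+e^{-c\tau})$ if $\alpha=0$. Integrating in tubular coordinates on $\{\delta<\rho\}$, and using the same bounds on the bounded set $\{\delta\ge\rho\}$, we get $I\le C(h+\eta)$. $\square$

**Averages of the leading coefficient.** Let Assumption 2 hold and put $\tilde f=f/\delta^\alpha$ on the interior of $S$. The following is true for almost every $p\in\partial S$. If $\ell_n,\varepsilon_n\to0$, if $U_n\subset(0,\varepsilon_n)$ are intervals, and if
$$Q_n=\{q+te_q:q\in\partial S,\ |q-p|\le\ell_n,\ t\in U_n\},$$
then
$$\int_{Q_n}|\tilde f-a(p)|\,\mathrm d\lambda=\mathrm o(\lambda(Q_n)).\tag{4.5}$$
To see this, define
$$\theta_k(q)=\operatorname*{ess\,sup}_{0<t<1/k}|\tilde f(q+te_q)-a(q)|,\qquad k>1/\rho.$$
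These functions are bounded and measurable, and they tend to $0$ almost everywhere. Let $p$ be a Lebesgue point of $a$ and of every $\theta_k$, with $\theta_k(p)\to0$. For each $k$, the upper limit of the average of $|\tilde f-a(p)|$ over $Q_n$ is at most $C\theta_k(p)$. Letting $k\to\infty$ gives (4.5).

## References

[1] Baryshnikov, Yu. and Yukich, J.E. (2005). Gaussian limits for random measures in geometric probability, *The Annals of Applied Probability*, **Vol. 15**, pp. 213–253.

[2] Bhattacharjee, C. and Molchanov, I. (2022). Gaussian approximation for sums of region-stabilizing scores, *Electronic Journal of Probability*, **Vol. 27**.

[3] Biau, G., Cadre, B., Mason, D.M., and Pelletier, B. (2009). Asymptotic normality in density support estimation, *Electronic Journal of Probability*, **Vol. 14**, pp. 2617–2635.

[4] Biau, G., Cadre, B., and Pelletier, B. (2008). Exact rates in density support estimation, *Journal of Multivariate Analysis*, **Vol. 99**, pp. 2185–2207.

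[5] Calka, P., Schreiber, T., and Yukich, J.E. (2013). Brownian limits, local limits and variance asymptotics for convex hulls in the ball, *The Annals of Probability*, **Vol. 41**, pp. 50–108.

[6] Chatterjee, S. (2008). A new method of normal approximation, *The Annals of Probability*, **Vol. 36**, pp. 1584–1610.

[7] Chen, L.H.Y., Goldstein, L., and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*, Springer, Heidelberg.

[8] del Barrio, E. (2015). Berry–Esseen bounds for weighted averages of Poisson avoidance functionals, arXiv:1512.04269.

[9] Devroye, L. and Wise, G. (1980). Detection of abnormal behavior via nonparametric estimation of the support, *SIAM Journal on Applied Mathematics*, **Vol. 38**, pp. 480–488.

[10] Gilbarg, D. and Trudinger, N.S. (2001). *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin.

[11] Goldstein, L. and Penrose, M.D. (2010). Normal approximation for coverage models over binomial point processes, *The Annals of Applied Probability*, **Vol. 20**, pp. 696–721.

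[12] Hall, P. (1985). Three limit theorems for vacancy in multivariate coverage problems, *Journal of Multivariate Analysis*, **Vol. 16**, pp. 211–236.

[13] Lachièze-Rey, R. and Peccati, G. (2017). New Berry–Esseen bounds for functionals of binomial point processes, *The Annals of Applied Probability*, **Vol. 27**, pp. 1992–2031.

[14] Lachièze-Rey, R., Schulte, M., and Yukich, J.E. (2019). Normal approximation for stabilizing functionals, *The Annals of Applied Probability*, **Vol. 29**, pp. 931–993.

[15] Schreiber, T. (2002). Variance asymptotics and central limit theorems for volumes of unions of random closed sets, *Advances in Applied Probability*, **Vol. 34**, pp. 520–539.

[16] Schreiber, T. and Yukich, J.E. (2008). Variance asymptotics and central limit theorems for generalized growth processes with applications to convex hulls and maximal points, *The Annals of Probability*, **Vol. 36**, pp. 363–396.

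[17] Shao, Q.-M. and Zhang, Z.-S. (2025). Berry–Esseen bounds for functionals of independent random variables, *Stochastic Processes and their Applications*, **Vol. 183**.
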